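# Optimal Kernelized Offline Contextual Dueling Bandits with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is trained on pairwise preferences, comparisons are expensive, and the link function that turns reward differences into choices is rarely known. Mehta et al. (2023a) showed that a learner who chooses the contexts can reach worst-case suboptimality of order $\Phi_T/\sqrt T$ without knowing the link, where $\Phi_T$ is the maximum information gain. Their result needs the Borda function to lie in the same RKHS as the reward. For unknown smooth links we remove this requirement and obtain $\tilde O(\sqrt{\Phi_T/T})$, plus a remainder that is negligible when the link is smooth enough. The leading term depends on the link only through its slope at zero. A lower bound for every kernel shows that this term is optimal up to a logarithmic factor, and up to a constant at high confidence, even among learners who know the link.

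## 1 Introduction

People often find it easier to pick the better of two options than to score either one. Reinforcement learning from human feedback (RLHF) relies on such comparisons, and collecting them is one of its main costs (Ouyang et al., 2022). The experimenter usually controls both the prompt and the two responses shown to a rater, and cares only about the final policy.

Mehta et al. (2023a) formalized this situation as the *offline contextual dueling bandit*. Their algorithm regresses the Borda function, which is the probability that an action beats a uniformly random opponent. After $T$ comparisons, its suboptimality in every context is

$$O\Big(\frac{L_1}{\sqrt T}\Big(B+\Phi_T\sqrt{\log(1/\delta)}\Big)\Big).\tag{1}$$

Here $B$ bounds the RKHS norms of the reward and the Borda function, and $L_1$ converts Borda gaps into reward gaps.

The algorithm never uses the link, but its guarantee has three weaknesses. The Borda function need not belong to the RKHS, even for linear rewards and the logistic link. The constant $L_1$ can be exponential in $B$. Finally, (1) is vacuous when $\Phi_T\gtrsim\sqrt T$, as for Matérn kernels with $\nu\le d/2$. Later work addresses these points by assuming that the link is known.

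Our approach uses the fact that the reward difference is an unknown function $\psi$ of the preference probability, and that this relation is *linear in $\psi$*. One kernel regression therefore gives a reward estimate for every candidate $\psi$ at once. We then query where the candidates disagree. Since $\psi$ has one variable, few such queries are needed.

We show that, for an unknown link with $s$ continuous derivatives, this method has suboptimality

$$\tilde O\bigg(\frac1{\sigma'(0)}\sqrt{\frac{\Phi_T}{T}}+C_\sigma\sqrt{\Phi_T}\Big(\frac{\Phi_T}{T}\Big)^{s/2}\bigg)$$

in every context. Here $B$ is fixed, $C_\sigma$ depends on the link $\sigma$, and $\tilde O$ hides logarithms of $T$, $1/\delta$ and a covering number of the domain.

- One derivative recovers the rate in (1), up to logarithms, with no assumption on the Borda function.
- Two derivatives give $\tilde O(\sqrt{\Phi_T/T})$ in essentially the whole range where (1) is informative.
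- Infinitely smooth links, such as the logistic and probit links, give that rate whenever $\Phi_T=O(T^{1-c})$ for some $c>0$.

We also prove a lower bound that matches the leading term for every kernel, and we show that a link-dependent remainder cannot be avoided.

## 2 Related Work

**Learning from Comparative Feedback.** Kallus (2025) studies preference optimization with an unknown link from passively collected data. His guarantees average over contexts and require coverage and identification conditions. Unknown links also appear in single-index bandits with stochastic features (Kang et al., 2025) and in active $\ell_p$ regression (In et al., 2026). Our criterion is the worst context in an arbitrary domain, where the reward need not be identifiable even up to scale.

**Dueling Bandits.** Xu et al. (2020) used the Borda reduction in the kernel setting. For the known logistic link, Pásztor et al. (2024) obtained cumulative regret $\tilde O(\kappa_\sigma^2\Phi_T\sqrt T)$, where $\kappa_\sigma$ is the largest value of $1/\sigma'$ over the possible reward differences. Ben Yahmed et al. (2026) confine $\kappa_\sigma$ to a lower-order term for general function classes, again with the logistic link.

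The closest rate to ours is due to Kayal et al. (2025), who obtain simple regret $\tilde O(\sqrt{\Phi_T/T})$, free of $\kappa_\sigma$, for large $T$. They treat one context, finitely many actions and the known logistic link, and they describe their optimality argument as informal. We obtain this rate uniformly over contexts without knowing the link, and we prove its optimality.

**Offline Contextual Bandit Optimization.** With scalar feedback, the setting was developed by Char et al. (2019) and Li et al. (2023). Without contexts, the rate $\tilde O(\sqrt{\Phi_T/T})$ was obtained by Vakili et al. (2021). With preferences, Mehta et al. (2023b) retain (1) and its assumptions. For $d$-dimensional linear rewards and the known logistic link, Das et al. (2024) prove $\tilde O(d\sqrt{\kappa_\sigma/T})$ and $\Omega(d/\sqrt T)$, and conjecture that $\sqrt{\kappa_\sigma}$ is necessary. Zhao and Jun (2026) treat active preference learning as classification of the signs of reward differences, as we do, with a focus on the logistic link.

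**Experimental Design and Estimation.** We borrow the following tools:

- phased elimination with regularized designs (Camilleri et al., 2021);
- exchanges that increase a determinant (Fedorov, 1972; Awerbuch and Kleinberg, 2008);
- Taylor debiasing with independent samples (see Koltchinskii and Li, 2023);
- the eluder argument (Russo and Van Roy, 2013).

Ma and Scarlett (2026) prove an effective-dimension lower bound for general kernels, for cumulative regret with scalar feedback. Theorem 5.1 is a counterpart for our criterion and uses hard functions of the same form. The new ingredient here is an elimination over inverse links whose cost is absorbed by that of the regression.

## 3 Problem Setting

Let $\mathcal X$ be a set of contexts, $\mathcal A$ a set of actions and $r:\mathcal X\times\mathcal A\to\mathbb R$ an unknown reward. A *duel* is a triple $z=(x,a,a')\in\mathcal Z=\mathcal X\times\mathcal A\times\mathcal A$. Put

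$$u(z)=r(x,a)-r(x,a'),\qquad q(z)=2\sigma(u(z))-1 .$$

A query at $z$ returns a fresh answer in $\{-1,1\}$ with mean $q(z)$, where $1$ means that $a$ is preferred. After at most $T$ adaptive queries the learner returns a policy $\pi$, whose loss is

$$\operatorname{SubOpt}(\pi)=\sup_{x\in\mathcal X}\ \sup_{a\in\mathcal A}\ \big(r(x,a)-r(x,\pi(x))\big).$$

**Assumption 3.1.** The reward lies in the separable RKHS of a known kernel $\kappa$ whose diagonal is at most $1$, and $\|r\|_\kappa\le B$ for a known $B>0$.

Write $\kappa_{x,a}=\kappa((x,a),\cdot)$ and $\phi(z)=\kappa_{x,a}-\kappa_{x,a'}$, so that $u(z)=\langle r,\phi(z)\rangle$.

We assume nothing about the Borda function $f_r(x,a)=\mathbb E_{a'\sim \mathrm{Unif}(\mathcal A)}\,\sigma(u(x,a,a'))$. As Das et al. (2024) point out, it generally leaves the RKHS. For example, take one context, $\mathcal A=[-1,1]$, $\kappa(a,a')=(1+aa')/2$, $r(a)=a$ and the logistic link. The RKHS consists of affine functions, but $f_r'(a)=(\sigma(a+1)-\sigma(a-1))/2$ is not constant.

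**Assumption 3.2.** For a known integer $s\ge1$ and a known $M\ge1$, there is an *unknown* $\psi\in C^s[-1,1]$ such that $u(z)=\psi(q(z))$ for all $z$, and

$$\psi(0)=0,\qquad \psi'\ge1,\qquad |\psi^{(j)}|\le M\quad(1\le j\le s).$$

We write $L=\psi'(0)$.

Suppose that $\sigma(0)=1/2$ and that, on a neighborhood of $[-2B,2B]$, $\sigma$ is $C^s$ with $0<\sigma'\le1/2$. The bound $1/2$ only fixes the unit of reward. Then Assumption 3.2 holds, with a single $M$, for every reward allowed by Assumption 3.1. Indeed, we can invert $2\sigma-1$ on the relevant range and smoothly blend $\psi'$ into the constant $1$ outside it. This gives $L=1/(2\sigma'(0))$. The logistic link has $L=2$, the probit link has $L=\sqrt{\pi/2}$, and both qualify for every $s$.

## 4 Method and Analysis

The algorithm works in phases at scales $\Delta=1,\frac12,\frac14,\dots$. It maintains a set $U$ of undecided duels, on which $|q|\le\Delta$, and a set $W$ of duels whose first action is certified to be better. Each phase halves the scale.

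For a positive trace-class operator $V$, let $\operatorname{df}(V)=\operatorname{tr}V(I+V)^{-1}$. The *effective dimension* is the nondecreasing function

$$d_{\rm eff}(t)=\sup_\mu\ \operatorname{df}(tB^2\Sigma_\mu),\qquad \Sigma_\mu=\mathbb E_{z\sim\mu}\,\phi(z)\phi(z)^\top,$$

where $\mu$ ranges over finitely supported distributions on $\mathcal Z$.

If $s\ge2$, let $N$ be the least number of sets that cover $\mathcal Z$ and on each of which $\phi$ has diameter at most $1/(B\sqrt T)$. We assume that it is finite. If $s=1$, let $N=1$. Set

$$\ell=\log\frac{4NT}{\delta},\qquad D=1+d_{\rm eff}(T/\ell),\qquad \varepsilon=\sqrt{\frac{D\ell}{T}},\qquad n=\lfloor2D\rfloor .$$

### 4.1 Estimating Reward Differences Without the Link

At scale $\Delta$, let $K=M$ if $s=1$, and $K=1+2M\Delta$ otherwise. Put

$$k=\Big\lceil\max\Big\{2^{23}sK^2,\ \big(256M\sqrt n\,\Delta^{s-1}\big)^{1/s}\Big\}\Big\rceil,\quad h=\frac\Delta k,\quad m=\Big\lceil\frac{8\ell}{h^2}\Big\rceil,\quad \tau=11K.\tag{2}$$

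A *reading* of $z$ is the average of $m$ fresh answers at $z$, divided by $h$. It estimates $y(z)=q(z)/h$, which lies in $[-k,k]$ when $|q(z)|\le\Delta$. A *rounded reading* is a reading moved to a nearest point of the integer grid $G=\{-k,\dots,k\}$.

Let $\bar\phi=B\phi/h$. For $z_1,\dots,z_n\in U$, with repetitions allowed, let $V=\sum_i\bar\phi(z_i)\bar\phi(z_i)^\top$. Call the tuple *stable* if no replacement of one entry by an element of $U$ more than doubles $\det(I+V)$. The determinant is bounded, so repeated replacement produces a stable tuple. Fix one, and define the kernel ridge weights

$$\alpha_i(z)=\big\langle\bar\phi(z_i),(I+V)^{-1}\bar\phi(z)\big\rangle .$$

At each $z_i$, take a rounded reading $g_i$ and then $s-1$ further readings. Subtract $g_i$ from the latter to obtain $Y_{i1},\dots,Y_{i,s-1}$. Let $P_{ij}=Y_{i1}\cdots Y_{ij}$, with $P_{i0}=1$. Given $g_i$, this product is an unbiased estimate of $(y(z_i)-g_i)^j$.

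A *candidate* is a pair $(c,b)$, where $c=(c_{g,j})_{g\in G,\,0\le j<s}$ and $b\in\mathbb R^n$, such that

$$|c_{g,j}|\le Kk,\qquad c_{g+1,0}-c_{g,0}\ge1,\qquad |b_i|\le Mh^{s-1}.\tag{3}$$

The array $c$ stands for the Taylor coefficients of a rescaled inverse link at the grid points. The vector $b$ stands for the Taylor remainders at the design points. A candidate predicts the rescaled reward difference

$$\hat v_{c,b}(z)=\sum_{i=1}^n\alpha_i(z)\Big(\sum_{j=0}^{s-1}c_{g_i,j}P_{ij}+b_i\Big),$$

which is linear in $(c,b)$.

### 4.2 Selecting Contexts and Actions

Let $\mathcal C$ be the polytope of surviving candidates, initially given by (3). The plausible values of $y(z)$ are

$$G(z)=\big\{g\in G:\ |\hat v_{c,b}(z)-c_{g,0}|\le\tau\ \text{ for some }(c,b)\in\mathcal C\big\}.$$

To *check* a duel $z$, we take a rounded reading $g$ of it and add the constraint $|\hat v_{c,b}(z)-c_{g,0}|\le\tau$ to $\mathcal C$. We always check a duel with the widest plausible set. This rule selects the context and both actions.

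**Algorithm 1 (Link-AE).**

1. Set $U=\mathcal Z$ and $W=\emptyset$.
2. For $\Delta=1,\frac12,\frac14,\dots$:
   - (a) Compute (2). If fewer than $snm$ queries remain, go to step 3.
   - (b) Choose a stable tuple in $U$, take its readings, and reset $\mathcal C$ to (3).
   - (c) While $\max_{z\in U}\operatorname{diam}G(z)>k/4$, check a maximizer. If the budget does not allow the check, go to step 3.
   - (d) For $z\in U$, let $\hat y(z)=(\min G(z)+\max G(z))/2$. Add to $W$ the duels with $\hat y>k/4$. Keep in $U$ only those with $|\hat y|\le k/4$.
3. Let $\hat\pi_T(x)$ be any action $a$ such that $(x,a',a)\notin W$ for all $a'$.

If $U$ or some $G(z)$ becomes empty, we go to step 3. If step 3 admits no action, we choose arbitrarily. Neither happens on the high-probability event used in the proof. Membership in $G(z)$ is a linear feasibility problem.

### 4.3 Bounding the Suboptimality of Link-AE

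Throughout, $C_s$ denotes a constant that depends only on $s$ and may change from line to line.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, for every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 makes at most $T$ queries and, with probability at least $1-\delta$,*

$$\operatorname{SubOpt}(\hat\pi_T)\le C_s\Big(L\varepsilon+M^{4s+1}\sqrt D\,\varepsilon^s\Big).$$

*In particular, the right side is at most $C_sL\sqrt{D\ell/T}$ whenever*

$$M^{8s+2}D^s\le(T/\ell)^{s-1}.\tag{4}$$

To compare with (1), let $\Phi_J$ be the supremum of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $J$-tuples in $\mathcal X\times\mathcal A$. Lemma B.1 shows that

$$d_{\rm eff}(t)\le6\,(1+4tB^2/J)\,\Phi_J\qquad\text{for every integer }J\ge1.\tag{5}$$

Taking $J=T$ gives $\varepsilon=O\big(\sqrt{(1+\Phi_T)(B^2+\ell)/T}\big)$.

**Proof Sketch.** Stability bounds the Euclidean norm of the weights $\alpha(z)$, so the noise in the prediction of the true candidate does not grow with $n$. That candidate therefore survives every check. Each check, however, refutes some candidate by a wide margin. A determinant argument bounds the number of checks by $C_s(k^2+n)$. Summing the costs of the phases gives the theorem. The full proof is in Appendix A.

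The hypotheses of Mehta et al. (2023a) reduce to a special case of ours.

**Corollary 4.2.** *Let $\sigma$ be arbitrary and let $\kappa$ be as in Assumption 3.1. Suppose that $\|f_r\|_\kappa\le B$ and that, for all $x$ and $a$,*

$$\sup_{a'}r(x,a')-r(x,a)\le L_1\Big(\sup_{a'}f_r(x,a')-f_r(x,a)\Big).$$

*Then for each $s\ge1$ there is an algorithm with $\operatorname{SubOpt}\le C_sL_1(\varepsilon+\sqrt D\,\varepsilon^s)$ with probability at least $1-\delta$.*

*Proof.* Simulate a query at $(x,a,a')$ by tossing a fair coin. On heads, duel $a$ against a uniform action and report the answer. On tails, duel $a'$ against a uniform action and report the negated answer. The mean is $f_r(x,a)-f_r(x,a')$. Apply Theorem 4.1 with reward $f_r$, $\psi(q)=q$ and $L=M=1$. ∎

**Concrete Performance Bounds.**

*Linear kernels.* In dimension $d$ we have $D\le d+1$ and $\log N=O(d\log(2+BT))$. With $s=2$ and under (4), the suboptimality is

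$$O\Big(L\sqrt{d\,\big(d\log(2+BT)+\log(T/\delta)\big)/T}\Big).$$

For the logistic link, $L=2$ and we may take $M=O(e^{4B})$. Fix $\delta$. Once $T$ exceeds a fixed polynomial in $d$ and $e^B$, the factor $\sqrt{\kappa_\sigma}$ that Das et al. (2024) conjectured to be necessary is thus replaced by a logarithmic one. On finite domains we can also use $N\le|\mathcal X||\mathcal A|^2$.

*Matérn kernels.* On $[0,1]^d$ we have $\Phi_J=O(J^{d/(2\nu+d)})$ (Janz et al., 2026). The feature map is Hölder continuous, so $\log N=O(\log T)$. Apply (5) with $J=\lceil T/\ell\rceil$. For $s>1+d/(2\nu)$, condition (4) holds when $T/\ell$ is large, and for fixed $B$

$$\operatorname{SubOpt}(\hat\pi_T)=O\Big(L\,\big(\log(T/\delta)/T\big)^{\nu/(2\nu+d)}\Big).$$

This covers every $\nu>0$ for the logistic and probit links. By comparison, (1) gives $T^{-(\nu-d/2)/(2\nu+d)}$.

*Squared-exponential kernels.* Here $\Phi_T$ is polylogarithmic, so $s=2$ gives $O(L\sqrt{\Phi_T\log(T/\delta)/T})$ for fixed $B$ and large $T$.

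## 5 Lower Bounds

The first result holds for each kernel and each domain separately.

**Theorem 5.1.** *Fix $\kappa$, $B$ and a link with $|2\sigma(u)-1|\le|u|$, all known to the learner. Let $\delta<1/16$ and $t_0=T/\log(1/\delta)$. For every algorithm making at most $T$ queries, there is a reward with $\|r\|_\kappa\le B$ such that, with probability greater than $\delta$,*

$$\operatorname{SubOpt}(\hat\pi_T)\ge\frac18\min\Big\{1,\sqrt{d_{\rm eff}(t_0)/t_0}\Big\}.$$

Suppose that $s\ge2$, that (4) holds, and that $d_{\rm eff}(t_0)\ge1/2$. The last condition holds as soon as $t_0B^2\|\phi(z)\|^2\ge1$ for one duel. Then $\varepsilon\le1$ and $D\le3d_{\rm eff}(t_0)$, so Theorems 4.1 and 5.1 differ by a factor of at most

$$C_sL\sqrt{\ell/\log(1/\delta)} .$$

For $\delta\le1/(4NT)$ this factor is at most $C_sL$, whatever the kernel. In this regime, knowing the link improves the minimax suboptimality by at most a constant.

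The second result shows that some remainder term is needed, even when the link is known. A related phenomenon for logistic bandits was found by Jun et al. (2021).

**Proposition 5.2.** *Let $\sigma$ be logistic and $B\ge17$. There is a linear kernel of dimension $O(B)$, on $\lceil e^{B/8}\rceil$ contexts and two actions, with the following property. For every algorithm with $T\le e^{B/8}/8$, some reward of norm at most $B$ gives $\operatorname{SubOpt}(\hat\pi_T)\ge B/8$ with probability at least $1/2$.*

At $T=\lfloor e^{B/8}/8\rfloor$ and $\delta=1/4$, the leading term $L\varepsilon$ for this instance is only $O(Be^{-B/16})$. Both results are proved in Appendix B.

## 6 Conclusion and Future Work

Kernelized offline contextual dueling bandits can be solved at the minimax rate without knowing the link and without assumptions on the Borda function, provided that the link is smooth enough for the kernel in the sense of (4).

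Several questions remain. We do not know whether the form $\sqrt D\,\varepsilon^s$ of the remainder is sharp, and in particular whether one derivative suffices for the optimal rate. At constant confidence, our bounds differ by a factor of order $\sqrt{\log(NT)}$. The algorithm also needs $s$ and $M$ as inputs. Its constants were chosen to simplify the proof and would have to be reduced substantially for practical use.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
- Ben Yahmed, A., Abeille, M. and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Camilleri, R., Katz-Samuels, J. and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Char, I. et al. (2019). Offline contextual Bayesian optimization. *NeurIPS*.
- Das, N., Chakraborty, S., Pacchiano, A. and Ray Chowdhury, S. (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
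- Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.
- In, C. W., Li, Y., Tai, W. M. and Wu, X. (2026). Active regression for single-index models with unknown link functions. arXiv:2608.01287.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Kallus, N. (2025). Semiparametric preference optimization: your language model is secretly a single-index model. arXiv:2512.21917.
- Kang, Y. et al. (2025). Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.
- Kayal, A., Vakili, S., Toni, L., Shiu, D. and Bernacchia, A. (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*. arXiv:2505.23673.
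- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Li, X. et al. (2023). Near-optimal policy identification in active reinforcement learning. *ICLR*.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Mehta, V., Neopane, O., Das, V., Lin, S., Schneider, J. and Neiswanger, W. (2023a). Kernelized offline contextual dueling bandits. arXiv:2307.11288.
- Mehta, V. et al. (2023b). Sample efficient preference alignment in LLMs via active exploration. arXiv:2312.00267.
- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Pásztor, B., Kassraie, P. and Krause, A. (2024). Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
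- Vakili, S. et al. (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Xu, Y., Joshi, A., Singh, A. and Dubrawski, A. (2020). Zeroth order non-convex optimization with dueling-choice bandits. *UAI*.
- Zhao, Y. and Jun, K.-S. (2026). Towards optimality in active preference learning. arXiv:2602.01581.

## A Proof of Theorem 4.1

We begin with an exchange lemma, which is used once to control the regression weights and once to count the checks. Between these two uses we show that the plausible sets are valid. We then add up the costs of the phases. We write $\|w\|_Q^2=\langle w,Qw\rangle$.

**Lemma A.1.** *Let $w_1,\dots,w_J$ and $w$ be vectors in a Hilbert space, and let $Q=\sum_iw_iw_i^\top$. If $\operatorname{df}(Q)\le J/2$ and $\|w\|^2_{(I+Q)^{-1}}>3$, then replacing some $w_i$ by $w$ more than doubles $\det(I+Q)$.*

*Proof.* Since $\sum_i\|w_i\|^2_{(I+Q)^{-1}}=\operatorname{df}(Q)$, some term is at most $1/2$. For that $i$, let $Q'=Q-w_iw_i^\top\preceq Q$. The rank-one determinant formula gives

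$$\frac{\det(I+Q'+ww^\top)}{\det(I+Q)}=\big(1-\|w_i\|^2_{(I+Q)^{-1}}\big)\big(1+\|w\|^2_{(I+Q')^{-1}}\big)>\tfrac12\cdot4 .\qquad∎$$

Now fix a phase that passes step (a). Then $nm\le T$, and hence

$$n/h^2\le T/\ell\le T.\tag{6}$$

Let $\theta=\min_{[-\Delta,\Delta]}\psi'\ge1$, and define

$$F(y)=\frac{\psi(hy)}{\theta h}\quad(|y|\le k),\qquad v(z)=\frac{u(z)}{\theta h}=\Big\langle\frac r{\theta B},\bar\phi(z)\Big\rangle .$$

Thus $v(z)=F(y(z))$ whenever $|q(z)|\le\Delta$. Moreover,

$$F(0)=0,\qquad1\le F'\le K,\qquad|F^{(j)}|\le\min\{K,Mh^{j-1}\}\quad(1\le j\le s).\tag{7}$$

For $s=1$ this is immediate. For $s\ge2$, it follows because $\psi'$ varies by at most $2M\Delta$ on $[-\Delta,\Delta]$, and $Mh^{j-1}\le M\Delta\le K$ for $j\ge2$.

**Lemma A.2.** *For all $z\in U$,*

$$\|\alpha(z)\|\le2,\qquad\Big|v(z)-\sum_i\alpha_i(z)v(z_i)\Big|\le2 .$$

*If $\|\phi(z)-\phi(z')\|\le1/(B\sqrt T)$, then $\|\alpha(z)-\alpha(z')\|\le1/\sqrt n$.*

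*Proof.* We have $V=(n/h^2)B^2\Sigma_\mu$, where $\mu$ is the empirical distribution of the tuple. By (6), $\operatorname{df}(V)\le d_{\rm eff}(T/\ell)\le n/2$. Stability and Lemma A.1 give $\|\bar\phi(z)\|^2_{(I+V)^{-1}}\le3$.

Let $e=(I+V)^{-1}\bar\phi(z)$. Then

$$\bar\phi(z)=e+\sum_i\alpha_i(z)\bar\phi(z_i),\qquad\|e\|^2+\|\alpha(z)\|^2=\|\bar\phi(z)\|^2_{(I+V)^{-1}}.$$

The first two claims follow, since $\|r/(\theta B)\|\le1$. The same identity applied to $\bar\phi(z)-\bar\phi(z')$ gives

$$\|\alpha(z)-\alpha(z')\|\le\|\bar\phi(z)-\bar\phi(z')\|\le\frac1{h\sqrt T}\le\frac1{\sqrt n}.\qquad∎$$

**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold in every phase that passes step (a) and starts with $|q|\le\Delta$ on $U$.*

1. *$|P_{ij}|\le(3/2)^j$ for all $i,j$.*
2. *Throughout step (c), for every $z\in U$, the set $G(z)$ contains every $g\in G$ with $|g-y(z)|\le1$.*

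*Proof.* **The true candidate.** Let $o_i=y(z_i)-g_i$, and define

$$c^*_{g,j}=\frac{F^{(j)}(g)}{j!},\qquad b_i^*=v(z_i)-\sum_{j<s}c^*_{g_i,j}o_i^j,\qquad\xi_i=\sum_{j<s}c^*_{g_i,j}(P_{ij}-o_i^j).$$

Then

$$\hat v_{c^*,b^*}(z)=\sum_i\alpha_i(z)v(z_i)+\langle\alpha(z),\xi\rangle.\tag{8}$$

Telescoping the products gives

$$\xi_i=\sum_{l=1}^{s-1}\Lambda_{il}(Y_{il}-o_i),\qquad\Lambda_{il}=P_{i,l-1}\sum_{j=l}^{s-1}c^*_{g_i,j}o_i^{j-l}.$$

The multiplier $\Lambda_{il}$ is determined before the reading that defines $Y_{il}$ is taken. Let $\omega_l=2K(3/2)^{l-1}/l!$, so that $\sum_{l\ge1}\omega_l=\frac43(e^{3/2}-1)K\le5K$. Let $\tilde\Lambda_{il}$ be $\Lambda_{il}$ clipped to $[-\omega_l,\omega_l]$.

**The event.** By Hoeffding's lemma, the error of a reading is, given the past, centered and sub-Gaussian with variance proxy $1/(mh^2)\le1/(8\ell)$. Its absolute value therefore exceeds $1/2$ with probability at most $2e^{-\ell}$.

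If $s\ge2$, choose at the start of each phase one representative in $U$ from each of the $N$ covering sets that meets $U$. For a representative $z$, the weights $\alpha(z)$ are fixed before any reading of the phase is taken. Hence

$$S(z)=\sum_{i,l}\alpha_i(z)\tilde\Lambda_{il}(Y_{il}-o_i)$$

is a sum of sub-Gaussian martingale differences. By Lemma A.2, their variance proxies add up to at most $4(5K)^2/(8\ell)$. Thus $|S(z)|>5K$ has probability at most $2e^{-\ell}$.

Let $\mathcal E$ be the event that every reading has error at most $1/2$ and that $|S(z)|\le5K$ for every representative in every phase. There are at most $T$ readings and at most $T$ phases that pass step (a). So $\mathbb P(\mathcal E^c)\le2(T+NT)e^{-\ell}\le\delta$.

**Consequences.** Work on $\mathcal E$, in a phase as in the statement. Since $y(z)\in[-k,k]$ on $U$, every rounded reading has error at most $1$. Hence $|o_i|\le1$ and $|Y_{il}|\le3/2$, which proves claim 1. By (7) and Taylor's theorem, $(c^*,b^*)$ satisfies (3).

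Since $\sum_{j\ge l}1/j!\le2/l!$, we have $|\Lambda_{il}|\le\omega_l$, so no clipping occurs. Consequently $|\xi_i|\le5K/2$, and $|\langle\alpha(z),\xi\rangle|\le5K$ at the representatives. The last part of Lemma A.2 and Cauchy–Schwarz extend this to

$$|\langle\alpha(z),\xi\rangle|\le15K/2\qquad\text{for all }z\in U.$$

For $s=1$ this bound is trivial, because $\xi=0$.

By (8) and Lemma A.2, $|\hat v_{c^*,b^*}(z)-v(z)|\le2+15K/2\le10K$. If $g\in G$ and $|g-y(z)|\le1$, then $|v(z)-F(g)|\le K$ by (7). Therefore

$$|\hat v_{c^*,b^*}(z)-c^*_{g,0}|\le11K=\tau .$$

Applied to the rounded readings, this inequality shows that $(c^*,b^*)$ survives every check. Applied to general $g$, it then gives claim 2. ∎

**Lemma A.4.** *On $\mathcal E$, a phase as in Lemma A.3 requests at most $C_s(k^2+n)$ checks.*

*Proof.* Let $p=s(2k+1)\le3sk$ be the dimension of $c$. A check at $z$ with outcome $g$ defines the linear functional

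$$\operatorname{res}(c,b)=\hat v_{c,b}(z)-c_{g,0}=\langle c,\beta\rangle+\langle b,\alpha(z)\rangle,$$

for some $\beta\in\mathbb R^p$. By Lemmas A.2 and A.3,

$$\|\beta\|\le\|\beta\|_1\le1+2\sqrt n\sum_{j<s}(3/2)^j\le4\sqrt n\,(3/2)^s .$$

**Each check refutes a candidate.** Just before the check, $\operatorname{diam}G(z)>k/4$. Whatever the outcome $g$, some $g'\in G(z)$ has $|g-g'|>k/8$. Let $(c,b)\in\mathcal C$ witness that $g'\in G(z)$. By (3), $|c_{g,0}-c_{g',0}|>k/8$, and so

$$|\operatorname{res}(c,b)|\ge k/8-\tau\ge k/16 .$$

The residual of this candidate at each earlier check of the phase is at most $\tau$ in absolute value.

**Normalization.** Put $\eta=k/64$ and $R=\sqrt p\,Kk$. Associate with the check and its witness the vectors

$$w=\big(R\beta/\eta,\ \alpha(z)/4\big),\qquad\zeta=\big(c/R,\ 4b/\eta\big)$$

in $\mathbb R^p\times\mathbb R^n$. Then $|\langle\zeta,w\rangle|\ge4$, while $|\langle\zeta,w'\rangle|\le\tau/\eta$ for the vector $w'$ of each earlier check. By (2) and (3),

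$$\|c/R\|\le1,\qquad\|4b/\eta\|\le\frac{256M\sqrt n\,\Delta^{s-1}}{k^s}\le1,\qquad\frac{4p\tau^2}{\eta^2}\le\frac{12\cdot121\cdot4096\,sK^2}{k}\le1.\tag{9}$$

**The potential.** For the analysis only, keep a list of $4p$ vectors, each of which is zero or the vector of an earlier check. Initially all are zero. Let $Q$ be the sum of their outer products.

We have both $Q(I+Q)^{-1}\preceq I$ and $Q(I+Q)^{-1}\preceq Q$. Use the first bound for the trace over $\mathbb R^p$ and the second for the trace over $\mathbb R^n$. Since $\|\alpha(z)/4\|^2\le1/4$, this gives

$$\operatorname{df}(Q)\le p+4p\cdot\tfrac14=2p .$$

At a new check, (9) gives $\|\zeta\|^2_{I+Q}\le3$. By Cauchy–Schwarz, $\|w\|^2_{(I+Q)^{-1}}\ge16/3>3$. Lemma A.1 lets us exchange $w$ into the list so that $\det(I+Q)$ more than doubles.

The determinant starts at $1$. Every check vector satisfies $\|w\|^2\le C_spK^2n\le C_sk^2n$. By Hadamard's inequality for the Gram matrix, the determinant never exceeds $(1+C_sk^2n)^{4p}$. The number of checks is therefore at most

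$$4p\log_2(1+C_sk^2n)\le C_s(k^2+n),$$

where we used $k\log n\le2k\sqrt n\le k^2+n$. ∎

With these lemmas we can prove the theorem.

*Proof of Theorem 4.1.* The algorithm respects the budget by construction. Work on $\mathcal E$.

**Correctness of the phases.** We show by induction that every phase starts with $|q|\le\Delta$ on $U$. This is trivial for $\Delta=1$. At step (d), Lemma A.3 shows that $G(z)$ contains a grid point nearest to $y(z)$. Hence

$$|\hat y(z)-y(z)|\le k/8+1/2\le3k/16 .$$

There are three cases.

- A duel added to $W$ has $q(z)>\Delta/16$, and so $u(z)>\Delta/16$.
- Any other duel removed from $U$ has $q(z)<0$.
- A duel kept in $U$ has $|q(z)|\le7\Delta/16\le\Delta/2$.

The last case completes the induction.

Only finitely many phases finish, so $u$ is bounded below on $W$ by a positive number. Any action whose reward is close enough to $\sup_ar(x,a)$ is therefore admissible in step 3. By the definition of $\hat\pi_T$,

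$$\operatorname{SubOpt}(\hat\pi_T)\le\sup_{z\notin W}u(z).\tag{10}$$

**Cost of the phases.** Since $M\Delta^{s-1}\le K$, (2) gives

$$k\le C_sK^2\sqrt n,\qquad\frac{k^2}{\Delta^2}\le C_s\Big(\frac{K^4}{\Delta^2}+\Big(\frac{M\sqrt n}{\Delta}\Big)^{2/s}\Big).$$

Also $m\le9\ell k^2/\Delta^2$. By Lemma A.4, the number of queries needed by the phase at scale $\Delta$ is at most

$$\begin{aligned}C_s(n+k^2)\,m&\le C_s\,n\ell\Big(\frac{K^8}{\Delta^2}+K^4\Big(\frac{M\sqrt n}\Delta\Big)^{2/s}\Big)\\&\le C_s\,n\ell\Big(\frac1{\Delta^2}+M^8\Big(\frac{\sqrt n}\Delta\Big)^{2/s}\Big).\end{aligned}$$

For $s=1$, the last step uses $K=M$. For $s\ge2$, it uses $K\le3M$, $K^8/\Delta^2\le C_s(\Delta^{-2}+M^8)$ and $\sqrt n/\Delta\ge1$.

Both terms grow geometrically as $\Delta$ is halved. Since $n\le2D$ and $D\ell=\varepsilon^2T$, all phases down to scale $\Delta$ together need at most

$$C_sT\Big(\frac{\varepsilon^2}{\Delta^2}+M^8\varepsilon^2\Big(\frac{\sqrt D}\Delta\Big)^{2/s}\Big)$$

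queries. For a sufficiently large constant $C'_s$, put

$$\Delta_1=C'_s\,\varepsilon,\qquad\Delta_2=C'_s\,M^{4s}\sqrt D\,\varepsilon^s .$$

Then every phase with $\Delta\ge\Delta_1+\Delta_2$ finishes within the budget. It follows that $q(z)\le\min\{1,\Delta_1+\Delta_2\}$ for all $z\notin W$. This is trivial if there is no such phase.

**Conclusion.** By (10) and $1\le\psi'\le M$,

$$\operatorname{SubOpt}(\hat\pi_T)\le\psi(\min\{1,\Delta_1\})+M\Delta_2 .$$

If $s=1$, the first term is at most $M\Delta_1\le M\Delta_2$. If $s\ge2$, Taylor's theorem and $M\Delta_1\le1+(M\Delta_1)^{s-1}$ bound it by

$$L\Delta_1+M\Delta_1^2\le(L+1)\Delta_1+M^{s-1}\Delta_1^s .$$

Since $L,M,D\ge1$, the stated bound follows in both cases. Finally, (4) is equivalent to $M^{4s+1}\sqrt D\,\varepsilon^{s-1}\le1$. ∎

## B Effective Dimension and Lower Bounds

The function $\operatorname{df}$ is monotone in the positive semidefinite order, and inversion reverses that order. So for positive trace-class operators $A$ and $A'$,

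$$\operatorname{df}(A')\le\operatorname{df}(A+A')\le\operatorname{tr}\big[(A+A')(I+A)^{-1}\big].\tag{11}$$

**Lemma B.1.** *Inequality (5) holds.*

*Proof.* Let $A_0=0$. For $i=1,\dots,J$, choose $(x_i,a_i)$ so that $\lambda_i=\|\kappa_{x_i,a_i}\|^2_{(I+A_{i-1})^{-1}}$ is at least half of its supremum over $\mathcal X\times\mathcal A$. Put $A_i=A_{i-1}+\kappa_{x_i,a_i}\kappa_{x_i,a_i}^\top$.

Let $\lambda=\sup_{x,a}\|\kappa_{x,a}\|^2_{(I+A_J)^{-1}}$. Then $\lambda\le2\lambda_i$ and $\lambda_i\le1$ for each $i$, so

$$J\lambda\le\frac2{\log2}\sum_i\log(1+\lambda_i)=\frac2{\log2}\log\det(I+A_J)\le6\Phi_J .$$

Also $\|\phi(z)\|^2_{(I+A_J)^{-1}}\le4\lambda$ for all $z$. By (11), $\operatorname{df}(tB^2\Sigma_\mu)\le J\lambda+4tB^2\lambda$ for every $\mu$, which gives (5). ∎

*Proof of Theorem 5.1.* We may assume that the algorithm makes exactly $T$ queries and that $d_{\rm eff}(t_0)>0$. Let $\mathbb P_0$ be the law of the interaction under the zero reward, and let $\mu_0$ be the average law of the $T$ queries under $\mathbb P_0$. Put

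$$A=t_0B^2\Sigma_{\mu_0},\qquad\rho=B\sup_z\|\phi(z)\|_{(I+A)^{-1}} .$$

By (11), $d_{\rm eff}(t_0)\le2t_0\rho^2$. Choose $z_0=(x_0,a_0,a_0')$ with $B\|\phi(z_0)\|_{(I+A)^{-1}}\ge\rho/\sqrt2$, and define

$$r=\gamma B\,\frac{(I+A)^{-1}\phi(z_0)}{\|\phi(z_0)\|_{(I+A)^{-1}}},\qquad\gamma=\tfrac12\min\{1,1/\rho\}.$$

Then $\|r\|^2_{I+A}=\gamma^2B^2$. With $u=\langle r,\phi\rangle$, it follows that

$$\|r\|\le B,\qquad T\,\mathbb E_{\mu_0}u^2\le\tfrac14\log(1/\delta),\qquad\sup_z|u(z)|\le\gamma\rho\le\tfrac12 .$$

Moreover,

$$\frac{u(z_0)}2\ge\frac{\min\{1,\rho\}}{4\sqrt2}\ge\frac18\min\Big\{1,\sqrt{d_{\rm eff}(t_0)/t_0}\Big\}.$$

The relative entropy of a fair sign with respect to a sign of mean $q$ is $-\frac12\log(1-q^2)$, which is at most $q^2$ for $|q|\le1/2$. Under the rewards $\pm r$ we have $|q|\le|u|$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm r})\le\tfrac14\log(1/\delta).$$

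Let $E$ be the event that $r(x_0,\hat\pi_T(x_0))\le\big(r(x_0,a_0)+r(x_0,a_0')\big)/2$. The suboptimality is at least $u(z_0)/2$ on $E$ under $r$, and on $E^c$ under $-r$. One of these two events has $\mathbb P_0$-probability at least $1/2$. Let $p$ be its probability under the corresponding reward. By data processing,

$$\tfrac12\log(1/p)-\log2\le\tfrac14\log(1/\delta).$$

Hence $p\ge\sqrt\delta/4>\delta$. ∎

*Proof of Proposition 5.2.* Let $J=\lceil e^{B/8}\rceil\ge8$. There are unit vectors $\chi_1,\dots,\chi_J$ in dimension $O(\log J)=O(B)$ whose pairwise inner products are at most $1/2$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Take contexts $1,\dots,J$ and actions $0,1$. Give $(i,0)$ the zero feature and $(i,1)$ the feature $(\chi_i,1)/\sqrt2$. Let $r_j$ be the linear reward with parameter $\frac{4B}5(\chi_j,-\frac34)$, a vector of norm $B$. Then

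$$r_j(j,1)\ge B/8,\qquad r_j(i,1)\le-B/8\quad(i\ne j).$$

A policy has suboptimality below $B/8$ under $r_j$ only if it plays $1$ in context $j$ and $0$ elsewhere. Each policy therefore succeeds for at most one $j$.

Run the algorithm in a reference environment where action $0$ always beats action $1$, and where duels between equal actions are fair. Draw $j$ uniformly and independently, and couple this run with a run under $r_j$. The runs agree unless the reference run queries context $j$, or action $1$ beats action $0$ in another context. These events have probability at most $T/J\le1/8$ and $Te^{-B/8}\le1/8$, respectively.

The output of the reference run succeeds for $r_j$ with probability at most $1/J\le1/8$. So the success probability under $r_j$, averaged over $j$, is at most $3/8$. Some $r_j$ therefore has failure probability at least $1/2$. ∎
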